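# A short proof of the discontinuous BBP transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rank-one spike is added to a large random matrix, the leading eigenvector correlates with the spike above a threshold. Bocchi, Biroli, Cammarota and Ricci-Tersenghi found that this overlap jumps at the threshold precisely when the spectral density vanishes faster than linearly at the edge. We prove this from two elementary inequalities, without computing an eigenvector. For the deformed Gaussian and reweighted Wishart ensembles, we also prove that the largest eigenvalue equals a one-dimensional minimum up to $O(\sqrt{\log N/N})$. This formula gives the condition for a jump, its height, and the exact scaling functions in the critical window. No free probability, complex analysis or local law is used.

## I. Introduction

A rank-one signal added to a large random matrix produces an isolated eigenvalue once its strength exceeds a threshold. The effect goes back to Edwards and Jones [1] and is named after Baik, Ben Arous and Péché (BBP) [2]. In the classical ensembles, the overlap between the signal and the leading eigenvector grows continuously from zero.

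Bocchi, Biroli, Cammarota and Ricci-Tersenghi [3] described a second scenario. If the density behaves as $(\lambda_+-\lambda)^{a-1}$ at its right edge, the overlap jumps if and only if $a>2$. They located this regime in two ensembles. They also argued that the signal stays visible in a random window of width $N^{-1/a}$ below the threshold.

The closest rigorous treatment is by Benaych-Georges and Nadakuditi [4]. They obtain the outlier from the secular equation and the supercritical overlap from a formula for the eigenvector, and they identify the role of the edge exponent. Their subcritical result (Theorem 2.3) assumes that the Stieltjes transform has infinite slope at the edge, which excludes the discontinuous case. Noiry [5] computes overlaps as atoms of spectral measures. The finite-size argument of [3] combines approximations with the edge statistics of Lee and Schnelli [6]. Those statistics, like their Wishart analogue [7], rest on a local law and fluctuation averaging.

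Here we study only the largest eigenvalue. It is convex in the spike strength and its slope is the squared overlap, so a jump is a corner in its graph. This proves the general criterion on both sides of the threshold at once (Theorem 1). It needs no eigenvector formula, no limit of a squared resolvent and no separate subcritical argument.

For the two ensembles (Theorems 2–4), we use the fact that $N^{-1/a}\gg N^{-1/2}$ when $a>2$. Estimates at the crude scale of Gaussian concentration therefore resolve the critical window. A Gaussian comparison gives the upper bound, and a Schur complement with Jensen's inequality gives the lower bound.

Several ingredients are borrowed. Reading an overlap from a slope is the Hellmann–Feynman convexity argument, used for spiked matrices in [8, Theorem 2.9]. Our variational formula is a version of Lehner's [9], which is applied to spiked models in [8, 10]. The general two-sided bound of [8] has error $N^{-1/4}(\log N)^{3/4}$ here, too large for the window when $a\le4$. Our upper bounds follow the comparison method of Slepian and Gordon [11]; see [12] for spiked matrices and [13, 14] for bounds of Lehner type. The lower bound (Lemma 2) is built from standard cavity identities, but we have not seen them used in this one-sided way.

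## II. Spectral Theory from the Largest Eigenvalue

Let $A$ be a real symmetric $N\times N$ matrix and $v$ a unit vector. Set
$$M_\alpha=A+\alpha vv^\top,\qquad \ell(\alpha)=\lambda_{\max}(M_\alpha),$$
and let $v_{\max}$ be any unit eigenvector for $\ell(\alpha)$.

### A. Two Inequalities

For $\alpha\ge0$ and real $z$,
$$\ell(\alpha)<z\iff z>\ell(0)\ \text{ and }\ \alpha\,v^\top(z-A)^{-1}v<1.\tag{1}$$
Indeed, $z-M_\alpha\succ0$ forces $z-A\succ0$. When $z-A\succ0$, the matrix $z-M_\alpha$ is congruent to $1-\alpha\tilde v\tilde v^\top$ with $\tilde v=(z-A)^{-1/2}v$.

Using $v_{\max}$ as a trial vector for $M_{\alpha\pm\delta}$ gives, for $\delta>0$,
$$\frac{\ell(\alpha)-\ell(\alpha-\delta)}{\delta}\le|v\cdot v_{\max}|^2\le\frac{\ell(\alpha+\delta)-\ell(\alpha)}{\delta}.\tag{2}$$

### B. BBP Transition: The General Criterion

Let $\rho$ be a probability measure with finite right edge $\lambda_+$ and no atom there, and let $g(z)=\int\rho(d\lambda)/(z-\lambda)$. We assume that, as $N\to\infty$,
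$$\ell(0)\to\lambda_+,\qquad v^\top(z-A)^{-1}v\to g(z)\quad\text{for each real }z>\lambda_+.\tag{3}$$
The limits may be almost sure or in probability, and the conclusions hold in the same sense.

This covers the usual setting: the spectrum of $A$ converges to $\rho$ with no outlier on the right, $v$ is independent of $A$, and one of the two is rotation invariant. Given the eigenvalues of $A$, the quadratic form in (3) is then an $O(1)$-Lipschitz function of a uniform unit vector, with mean $N^{-1}\operatorname{Tr}(z-A)^{-1}\to g(z)$. By Lévy's inequality [15], a deviation $\delta$ has probability at most $Ce^{-cN\delta^2}$, which is summable.

**Theorem 1.** *Assume (3). Define*
$$I_\rho=\int\frac{\rho(d\lambda)}{\lambda_+-\lambda},\qquad J_\rho=\int\frac{\rho(d\lambda)}{(\lambda_+-\lambda)^2},\qquad \alpha_{\rm BBP}=\frac1{I_\rho},$$
*with $1/\infty=0$.*

1. *If $0<\alpha<\alpha_{\rm BBP}$, then $\ell(\alpha)\to\lambda_+$ and $|v\cdot v_{\max}|\to0$.*
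2. *If $\alpha>\alpha_{\rm BBP}$, then $\ell(\alpha)$ tends to the solution $\lambda_{\rm out}>\lambda_+$ of $g(\lambda_{\rm out})=1/\alpha$, and $|v\cdot v_{\max}|^2\to-1/(\alpha^2g'(\lambda_{\rm out}))$.*
3. *As $\alpha\downarrow\alpha_{\rm BBP}$, this limiting squared overlap tends to*
$$\boxed{m^2=I_\rho^2/J_\rho>0\ \text{ if }J_\rho<\infty,\qquad m^2=0\ \text{ if }J_\rho=\infty.}$$

*In particular, if $\rho$ has a density comparable to $(\lambda_+-\lambda)^{a-1}$ near the edge, the transition is discontinuous for $a>2$ and continuous for $0<a\le2$.*

*Proof.* Since $g$ is strictly decreasing on $(\lambda_+,\infty)$, (1) and (3) give
$$\ell(\alpha)\to L(\alpha)=\inf\{z>\lambda_+:\alpha g(z)<1\}.$$
Thus $L=\lambda_+$ up to $\alpha_{\rm BBP}$, and $L(\alpha)=g^{-1}(1/\alpha)$ beyond it. Let $N\to\infty$ and then $\delta\to0$ in (2). The squared overlap tends to $L'(\alpha)$ wherever this derivative exists, which proves parts 1 and 2.

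Above the threshold, $L'(\alpha)=g(z)^2/|g'(z)|$ at $z=\lambda_{\rm out}$. As $z\downarrow\lambda_+$, monotone convergence gives $g\to I_\rho$ and $|g'|\to J_\rho$. This settles the case $J_\rho<\infty$. If $J_\rho=\infty$, split the integral at $\lambda_+-\delta$ and use Cauchy–Schwarz:
$$g(z)\le\delta^{-1}+\big(\rho([\lambda_+-\delta,\lambda_+])\,|g'(z)|\big)^{1/2}.$$
Hence $\limsup g^2/|g'|\le\rho([\lambda_+-\delta,\lambda_+])$, which vanishes as $\delta\to0$. Finally, $\int_0^1x^{a-3}dx$ is finite exactly when $a>2$. ∎

This completes the proof of the main criterion. We now turn to the two ensembles of [3], where all random limits are in probability.

## III. The Deformed GOE Ensemble

Let $h,h_1,h_2,\dots$ be i.i.d. in $[0,h_{\max}]$, where $h_{\max}$ belongs to the support and is not an atom. Write $x=h_{\max}-h$ and $x_i=h_{\max}-h_i$. Take
$$A=D+\sigma W,\qquad D=\operatorname{diag}(h_1,\dots,h_N),\qquad\sigma>0,$$
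where $W$ is an independent GOE matrix with off-diagonal variance $1/N$.

The vector $v$ is independent of $(D,W)$ and satisfies $\mathbb E\sum_iv_i^4=O(1/N)$. Uniform unit vectors and normalized sign vectors are examples. For the weights $p_i=v_i^2$, and also for uniform weights, independence gives
$$\mathbb E\Big|\sum_ip_i\psi(h_i)-\mathbb E\psi(h)\Big|^2\le\frac CN\operatorname{Var}\psi(h).\tag{4}$$
By truncation, the sum converges to $\mathbb E\psi(h)$ for every integrable $\psi$.

Define
$$\Phi_N(w)=w+\frac{\sigma^2}N\sum_i\frac1{w-h_i},\qquad b_N(\alpha)=\lambda_{\max}(D+\alpha vv^\top).$$

**Proposition 1.** *Uniformly for bounded $\alpha\ge0$,*
$$\boxed{\mathbb E\,|\ell(\alpha)-\Lambda_N(\alpha)|\le C\sqrt{\frac{\log N}{N}},\qquad \Lambda_N(\alpha)=\inf_{w>b_N(\alpha)}\Phi_N(w).}\tag{5}$$

The proof is in Appendices A and B. To pass to the limit, put
$$g_D(w)=\mathbb E\frac1{w-h},\quad\Phi(w)=w+\sigma^2g_D(w),\quad I=\mathbb Ex^{-1},\quad J=\mathbb Ex^{-2}.$$
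The function $\Phi$ is strictly convex on $(h_{\max},\infty)$, with initial slope
$$\kappa=1-\sigma^2J\in[-\infty,1).$$
Its minimizer $w_*$ is an interior critical point if $\kappa<0$, and equals $h_{\max}$ if $\kappa\ge0$. Set $\lambda_+=\Phi(w_*)$. Up to a change of variable, $\Phi$ is the inverse resolvent curve of [3], and $\lambda_+$ is the edge computed there.

**Theorem 2.** *Let $\alpha_{\rm BBP}=1/g_D(w_*)$. For $0<\alpha<\alpha_{\rm BBP}$, $\ell(\alpha)\to\lambda_+$ and the overlap tends to zero. For $\alpha>\alpha_{\rm BBP}$, with $b(\alpha)=g_D^{-1}(1/\alpha)$,*
$$\ell(\alpha)\to\Phi(b(\alpha))>\lambda_+,\qquad|v\cdot v_{\max}|^2\to\Phi'(b(\alpha))\,b'(\alpha)>0.$$
*The transition is discontinuous if and only if $\kappa>0$, and then $m^2=\kappa I^2/J$.*

*Proof.* By (4), Theorem 1 applies to $D$. So $b_N(\alpha)\to b(\alpha)$, where $b$ is extended by the value $h_{\max}$ for $\alpha\le1/I$.

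Since $\Phi_N(w)-w$ is nonincreasing,
$$s\mapsto\inf_{w>s}\Phi_N(w)\quad\text{is 1-Lipschitz on }s\ge\max_ih_i.\tag{6}$$
The same holds for $\Phi$ on $s\ge h_{\max}$. The law of large numbers and monotonicity give $\Phi_N-\Phi\to0$ uniformly on $[h_{\max}+\delta,\infty)$. Move the endpoint in (5) to $b(\alpha)+\delta$, let $N\to\infty$, and then let $\delta\to0$. This gives
$$\ell(\alpha)\to L(\alpha)=\inf_{w>b(\alpha)}\Phi(w)=\Phi\big(\max\{w_*,b(\alpha)\}\big).$$
By (2), the squared overlap tends to $L'(\alpha)$ for $\alpha\ne\alpha_{\rm BBP}$.

Now let $\alpha\downarrow\alpha_{\rm BBP}$. If $\kappa\le0$, then $\Phi'(b)\to0$, while $b'\le1$ because it is a limit of squared overlaps. If $\kappa>0$, then $\Phi'(b)\to\kappa$, and $b'\to I^2/J$ by Theorem 1. ∎

For the density $a(h_{\max}-h)^{a-1}/h_{\max}^a$, a jump therefore occurs exactly when $a>2$ and $\sigma^2/h_{\max}^2<(a-2)/a$. Its height is
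$$m^2=\Big(1-\frac{a\sigma^2}{(a-2)h_{\max}^2}\Big)\frac{a(a-2)}{(a-1)^2}.$$
This is the condition in Appendix B of [3], except that the case of equality is continuous.

## IV. The Reweighted Wishart Ensemble

Fix $q=N/T$ and take
$$A=\frac1T\sum_{\mu=1}^Tf_\mu\,\xi^\mu(\xi^\mu)^\top,$$
with independent standard Gaussian vectors $\xi^\mu\in\mathbb R^N$. As in [3], the weights are i.i.d. in $[0,f_{\max}]$ and independent of these vectors. Put $h_\mu=qf_\mu$, with the assumptions and notation of Sec. III for the law of $h$. The spike $v$ may be any independent unit vector. Redefine
$$\Phi_N(w)=w+\frac1N\sum_\mu\frac{wh_\mu}{w-h_\mu},\qquad b_N(\alpha)=\max\{\alpha,h_1,\dots,h_T\}.$$

**Proposition 2.** *The estimate (5) holds with these definitions.*

The proof is in Appendix C. The limit of $\Phi_N$ and its initial slope are
$$\Phi(w)=w+\mathbb E\frac{fw}{w-qf},\qquad\kappa=1-\frac1q\,\mathbb E\frac{f^2}{(f_{\max}-f)^2}.$$
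Again let $w_*\ge h_{\max}$ be the minimizer and $\lambda_+=\Phi(w_*)$.

**Theorem 3.** *Let $\alpha_{\rm BBP}=w_*$. For $0<\alpha<\alpha_{\rm BBP}$, $\ell(\alpha)\to\lambda_+$ and the overlap tends to zero. For $\alpha>\alpha_{\rm BBP}$, $\ell(\alpha)\to\Phi(\alpha)$ and $|v\cdot v_{\max}|^2\to\Phi'(\alpha)$. The transition is discontinuous if and only if $\kappa>0$, and then $\alpha_{\rm BBP}=qf_{\max}$ and $m^2=\kappa$.*

*Proof.* Since $wh/(w-h)=h+h^2/(w-h)$, the function $\Phi_N(w)-w$ is nonincreasing and $\Phi$ is strictly convex. The proof of Theorem 2 applies with $b(\alpha)=\max\{\alpha,h_{\max}\}$. ∎

For the density $a(f_{\max}-f)^{a-1}/f_{\max}^a$, the condition reads $a>2$ and $q>2/((a-1)(a-2))$, as found in [3].

## V. Finite-Size Scaling in the Critical Window

Consider either ensemble, with $\kappa>0$ and $\mathbb P(x\le t)\sim c_0t^a$ as $t\downarrow0$, where $c_0>0$ and $a>2$. Set $(n,\beta)=(N,I^2/J)$ for the deformed GOE and $(n,\beta)=(T,1)$ for the Wishart ensemble. In both cases $m^2=\kappa\beta$. Define
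$$\varepsilon=N^{-1/a},\qquad X_N=\varepsilon^{-1}\min_{i\le n}x_i,\qquad c=c_0n/N.$$
For $t\ge0$ we have $\mathbb P(X_N>t)=(1-\mathbb P(x\le\varepsilon t))^n\to e^{-ct^a}$, a Weibull law.

**Theorem 4.** *Fix $y\in\mathbb R$ and let $\alpha=\alpha_{\rm BBP}+\varepsilon y$. Then*
$$N^{1/a}(\ell(0)-\lambda_+)=-\kappa X_N+o_P(1),\tag{7}$$
$$N^{1/a}(\ell(\alpha)-\lambda_+)=\max\{m^2y,-\kappa X_N\}+o_P(1),\tag{8}$$
$$|v\cdot v_{\max}|=m\,\mathbf 1\{\alpha>\alpha_c(N)\}+o_P(1),\tag{9}$$
*where the threshold of the sample is*
$$\boxed{\alpha_c(N)=\alpha_{\rm BBP}-N^{-1/a}X_N/\beta.}$$
*All three errors also tend to zero in $L^1$.*

The proof uses one expansion of a weighted average.

**Lemma 1.** *Let $p_i$ be weights as in (4), and let $\chi\ge0$ be bounded. For $t>-X_N$,*
$$\sum_i\frac{p_i\chi(h_i)}{x_i+\varepsilon t}=\mathbb E\frac{\chi(h)}x+O_P(N^{-1/2})-\varepsilon t\Big(\mathbb E\frac{\chi(h)}{x^2}+o_P(1)\Big)+R(t).$$
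*The first two errors do not depend on $t$, and $R(t)\ge0$. If $t=O_P(1)$ is random and $t\ge\delta-X_N$ for a fixed $\delta>0$, then $R(t)=o_P(\varepsilon)$.*

*Proof.* Use the identity
$$\frac1{x+\varepsilon t}=\frac1x-\frac{\varepsilon t}{x^2}+\frac{\varepsilon^2t^2}{x^2(x+\varepsilon t)}.$$
Since $\mathbb Ex^{-2}<\infty$, (4) and the remark after it handle the first two terms. The third defines $R\ge0$. The supremum of $R(t)/\varepsilon$ over $|t|\le K$, $t\ge\delta-X_N$ has expectation at most
$$K^2\,\mathbb E\Big[\frac{\chi(h)}{x^2}\,\frac{\varepsilon}{\max\{\varepsilon\delta,\,x-\varepsilon K\}}\Big].$$
This tends to zero by dominated convergence. ∎

### 1. Statistics of the largest eigenvalue without the spike

Apply Lemma 1 with $p_i=1/n$. Take $\chi=\sigma^2$ for the deformed GOE. Take $\chi=h^2/q$ for the Wishart ensemble, where the extra term $N^{-1}\sum_\mu h_\mu$ fluctuates by $O_P(N^{-1/2})$. In both cases,
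$$\Phi_N(h_{\max}+\varepsilon t)=\lambda_++O_P(N^{-1/2})+\varepsilon t\,(\kappa+o_P(1))+R(t).$$
Write $b_N=h_{\max}+\varepsilon t_N$, so that $t_N\ge-X_N$, and suppose $t_N=O_P(1)$. We need the infimum over $t>t_N$. For a lower bound, drop $R$ and use $\kappa>0$. For an upper bound, take $t=t_N+\delta$ with $\delta$ arbitrarily small. The error in (5) is $o(\varepsilon)$, so
$$\ell=\lambda_++\varepsilon\kappa t_N+o_P(\varepsilon).\tag{10}$$
Without the spike, $t_N=-X_N$. This proves (7).

### 2. Statistics of the largest eigenvalue with the spike

By (10), it suffices to show that
$$t_N=\max\{\beta y,-X_N\}+o_P(1).\tag{11}$$
For the Wishart ensemble this holds exactly, by the definition of $b_N$.

For the deformed GOE, apply (1) to $D$. It says that $t_N<t$ if and only if $t>-X_N$ and
$$\Delta(t)=\sum_i\frac{v_i^2}{x_i+\varepsilon t}-\frac1\alpha<0.$$
We have $1/\alpha=I-\varepsilon J\beta y+O(\varepsilon^2)$. For $t=O_P(1)$ with $t>-X_N$, Lemma 1 therefore gives
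$$\Delta(t)=\varepsilon J(\beta y-t)+R(t)+o_P(\varepsilon).$$
With probability tending to one, the criterion holds at $t=\max\{\beta y,-X_N\}+\delta$. Since $R\ge0$, it fails at $t=\beta y-\delta$, again with probability tending to one. Together with $t_N\ge-X_N$, this proves (11), and hence (8).

### 3. Statistics of the overlap

As a function of $y$, the maximum in (8) has slope $0$ to the left of $-X_N/\beta$ and slope $m^2$ to the right. Apply (2) with step $\varepsilon\delta$, and use (8) at $y$ and $y\pm\delta$. Both sides of (2) equal $m^2\mathbf 1\{y>-X_N/\beta\}+o_P(1)$, unless $|y+X_N/\beta|\le\delta$. The Weibull law has no atoms, so the limiting probability of this exception vanishes as $\delta\to0$. This proves (9).

The overlap is bounded, so (9) also holds in $L^1$. The same statement for (7) and (8) is checked in Appendix D. ∎

### 4. The scaling functions

Taking expectations in Theorem 4 gives, for $y\le0$,
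$$\boxed{N^{1/a}(\mathbb E\ell(\alpha)-\lambda_+)\to-\kappa\int_0^{\beta|y|}e^{-ct^a}dt,\qquad\mathbb E|v\cdot v_{\max}|\to m\,e^{-c(\beta|y|)^a}.}$$
For $y\ge0$ the limits are $m^2y$ and $m$.

This establishes both scaling forms proposed in [3]. The eigenvalue function is linear near zero and tends to a constant at $-\infty$, as predicted there.

One prediction needs correction: the tail of the overlap function is $e^{-c(\beta|y|)^a}$ rather than $|y|^{-a/2}$. The power law was inferred by matching to a background overlap of order $N^{-1/2}$. That background vanishes as $N\to\infty$ at fixed $y$, so it does not constrain the limit, although it may dominate the tail at simulated sizes.

## VI. Discussion and Conclusions

The discontinuous BBP transition is a corner in the graph of the largest eigenvalue against the spike strength. Inequalities (1) and (2) prove the general criterion. In the two ensembles, (5) shows that each sample has its corner at $\alpha_c(N)$, a position set by the largest diagonal entry or weight.

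The proofs for the ensembles bypass the limiting density. We have neither used nor rederived its edge exponent, for which see [6, 7]. Those works also treat non-Gaussian entries and several top eigenvalues of the unspiked matrix. The short argument given here for Theorems 2–4 relies on the noise being Gaussian, as it is in [3].

## References

1. S. F. Edwards and R. C. Jones, J. Phys. A **9**, 1595 (1976).
2. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
3. D. Bocchi, G. Biroli, C. Cammarota and F. Ricci-Tersenghi, *Discontinuous BBP transitions*, arXiv:2604.27992.
4. F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. **227**, 494 (2011).
5. N. Noiry, *Spectral measures of spiked random matrices*, arXiv:1903.11731.
6. J. O. Lee and K. Schnelli, *Extremal eigenvalues and eigenvectors of deformed Wigner matrices*, arXiv:1310.7057.
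7. J. Kwak, J. O. Lee and J. Park, *Extremal eigenvalues of sample covariance matrices with general population*, arXiv:1908.07444.
8. A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, *Matrix concentration inequalities and free probability II*, arXiv:2406.11453.
9. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. **121**, 453 (1999).
10. D. Kunisky, *Lehner's operator norm formulas, semidefinite programming, and spiked matrix models*, arXiv:2606.14687.
11. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I (2001).
12. M. Peng, *Eigenvalues of deformed random matrices*, arXiv:1205.0572.
13. B. Collins and Y. Yamagishi, *A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums*, arXiv:2606.21137.
14. M. Stojnic, *Proving Lehner's formulas via RDT – indefinite and asymmetric scenarios*, arXiv:2608.18990.
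15. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
16. R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

## Appendix A: A One-Sided Cavity Inequality

We use two textbook facts about Gaussian variables.

**Concentration** [15]. If $F$ is a $k$-Lipschitz function of a standard Gaussian vector, each of the events $\pm(F-\operatorname{med}F)>t$ has probability at most $\frac12e^{-t^2/2k^2}$.

**Sudakov–Fernique** [16, Theorem 2.2.3]. Let $Z_s,Z'_s$ be continuous Gaussian processes on a compact set, with equal means. If $\operatorname{Var}(Z_s-Z_t)\le\operatorname{Var}(Z'_s-Z'_t)$ for all $s,t$, then $\mathbb E\max Z\le\mathbb E\max Z'$.

The next lemma supplies the lower bound for both ensembles.

**Lemma 2.** *Let $H$ be a symmetric $d\times d$ matrix, $d\ge2$, with independent Gaussian entries on and above the diagonal. Suppose that $\mathbb EH=\operatorname{diag}(k_i)$, that $V_{ij}=\operatorname{Var}H_{ij}\le K/d$, and that $\mathbb P(H\preceq0)\ge\frac12$. Then there are numbers $r_i>0$ such that, for all $i$,*
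$$k_i+\frac1{r_i}+\sum_jV_{ij}r_j\le C_K\sqrt{\frac{\log d}d}.$$

*Proof.* Put $\theta=2\sqrt{K\log d/d}$ and $\Omega=\{H\preceq\theta\}$. The largest eigenvalue is $\sqrt{2K/d}$-Lipschitz in the underlying standard Gaussians, so $\mathbb P(\Omega^c)\le1/(2d)$. On $\Omega$, the matrix $G=(2\theta-H)^{-1}$ satisfies $0\prec G\preceq1/\theta$. We take $r_i=\mathbb E[G_{ii}\mid\Omega]$.

Fix $i$. Let $H'$ be $H$ with row and column $i$ removed, and let $\zeta=(H_{ji})_{j\ne i}$. Define $G'=(2\theta-H')^{-1}$ if $H'\preceq\theta$, and $G'=0$ otherwise. Then $G'$ is independent of $\zeta$ and $H_{ii}$. With the convention $G'_{ii}=0$, the variable
$$U=H_{ii}-k_i+\zeta^\top G'\zeta-\sum_jV_{ij}G'_{jj}$$
is centered, and
$$\mathbb EU^2\le\frac Kd+\frac{2K^2}{d^2}\,\mathbb E\operatorname{Tr}G'^2\le\frac Kd+\frac{2K^2}{d\theta^2}\le C_K.$$
By Cauchy–Schwarz, $|\mathbb E[U\mid\Omega]|=|\mathbb E[U\mathbf 1_{\Omega^c}]|/\mathbb P(\Omega)\le C_Kd^{-1/2}$.

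On $\Omega$ we have $H'\preceq\theta$, and the Schur complement formulas read
$$\frac1{G_{ii}}=2\theta-H_{ii}-\zeta^\top G'\zeta,\qquad G_{jj}=G'_{jj}+\frac{G_{ij}^2}{G_{ii}}.$$
Since $\sum_jG_{ij}^2=(G^2)_{ii}\le G_{ii}/\theta$, they give
$$k_i+\frac1{G_{ii}}+\sum_jV_{ij}G_{jj}=2\theta-U+\sum_jV_{ij}\frac{G_{ij}^2}{G_{ii}}\le2\theta-U+\frac K{d\theta}.$$
Take expectations given $\Omega$, and use Jensen's inequality $\mathbb E[1/G_{ii}\mid\Omega]\ge1/r_i$. ∎

In Appendices B and C we condition on $v$ and on the $h_i$, and no constant depends on them. We write $\eta=\sqrt{\log N/N}$ and let $z$ be a conditional median of $\ell=\ell(\alpha)$.

## Appendix B: Derivation of the Variational Formula for the Deformed GOE

We take the diagonal of $W$ to have variance $2/N$. The convention $1/N$ differs by a diagonal matrix of expected norm $O(\eta)$, which does not affect (5). Put $B=D+\alpha vv^\top$. By orthogonal invariance of $W$, we may work in a basis where $B$ is diagonal.

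*Upper bound.* Let $\gamma\in\mathbb R^N$ be standard Gaussian. For unit vectors $u,u'$,
$$\operatorname{Var}(u^\top Wu-u'^\top Wu')=\tfrac4N\big(1-(u\cdot u')^2\big)\le\tfrac4N|u-u'|^2.$$
For $w>b_N$, apply Sudakov–Fernique and complete the square:
$$\mathbb E\ell\le\mathbb E\max_{|u|=1}\Big[w-u^\top(w-B)u+\frac{2\sigma}{\sqrt N}\gamma\cdot u\Big]\le w+\frac{\sigma^2}N\operatorname{Tr}(w-B)^{-1}.$$
Use this bound at $w+\eta$. Interlacing gives $\operatorname{Tr}(w+\eta-B)^{-1}\le\eta^{-1}+\operatorname{Tr}(w-D)^{-1}$. Hence $\mathbb E\ell\le\Lambda_N+\eta+\sigma^2/(N\eta)$.

*Lower bound.* Apply Lemma 2 to $H=B-z+\sigma W$, and put $\bar r=N^{-1}\sum_ir_i$. For some $\delta=O(\eta)$, the number $w=z+\delta-\sigma^2\bar r$ satisfies
$$w-B_{ii}\ge1/r_i>0\quad\text{for all }i.$$
So $w>b_N$, and $\bar r\ge N^{-1}\operatorname{Tr}(w-B)^{-1}\ge N^{-1}\operatorname{Tr}(w-D)^{-1}$. Therefore
$$z+\delta=w+\sigma^2\bar r\ge\Phi_N(w)\ge\Lambda_N.$$

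Concentration gives $\mathbb E|\ell-z|=O(N^{-1/2})$. Together with the two bounds, this proves Proposition 1. ∎

## Appendix C: Derivation of the Variational Formula for Reweighted Wishart Matrices

By rotation invariance we may take $v=e_1$. Let $\Xi$ have rows $\xi^\mu$, and let $Y_{\mu i}=\sqrt{h_\mu/N}\,\Xi_{\mu i}$. Then $M_\alpha=B+Y^\top Y$ with $B=\alpha e_1e_1^\top$. Note that $0\le\Lambda_N\le\Phi_N(\alpha+2h_{\max})\le C$.

*Upper bound.* We have
$$\sqrt\ell=\max\big[\sqrt\alpha\,\phi_0u_1+\tau^\top\Xi u\big],\qquad\tau_\mu=\sqrt{h_\mu/N}\,\phi_\mu,\tag{12}$$
where $u\in\mathbb R^N$ and $(\phi_0,\phi)\in\mathbb R^{1+T}$ range over unit vectors.

Replace $\tau^\top\Xi u$ by $|\tau|\,\gamma\cdot u+\gamma'\cdot\tau$, with independent standard Gaussian vectors $\gamma,\gamma'$. The variance of the increment between $(\tau,u)$ and $(\tilde\tau,\tilde u)$ increases by
$$(|\tau|-|\tilde\tau|)^2+2(1-u\cdot\tilde u)(|\tau||\tilde\tau|-\tau\cdot\tilde\tau)\ge0.$$
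By Sudakov–Fernique, the expected maximum does not decrease.

Next replace $\gamma$ by the nearest vector of length $\sqrt N$ orthogonal to $e_1$. The expected distance is $O(1)$ and $|\tau|\le\sqrt{h_{\max}/N}$, so this costs $O(N^{-1/2})$. Maximizing over $u$ now leaves
$$\sqrt Q+\gamma'\cdot\tau,\qquad Q=\alpha\phi_0^2+\sum_\mu h_\mu\phi_\mu^2.$$
For $w>b_N$ we have $Q+\sum_\mu(w-h_\mu)\phi_\mu^2\le w$. Cauchy–Schwarz then gives
$$(\sqrt Q+\gamma'\cdot\tau)^2\le w\Big(1+\frac1N\sum_\mu\frac{h_\mu(\gamma'_\mu)^2}{w-h_\mu}\Big).$$
The right side has mean $\Phi_N(w)$. Hence $\mathbb E\sqrt\ell\le\sqrt{\Lambda_N}+O(N^{-1/2})$.

*Lower bound.* By a Schur complement, the matrix
$$H=\begin{pmatrix}B-z&Y^\top\\Y&-1\end{pmatrix}$$
satisfies $H\preceq0$ exactly when $\ell\le z$. Lemma 2, with $d=N+T$, gives positive numbers $r_i,r'_\mu$ and $0<\delta=O(\eta)$ such that
$$B_{ii}+\frac1{r_i}+s\le z+\delta,\qquad\frac1{r'_\mu}+h_\mu\bar r\le1+\delta,$$
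where $\bar r=N^{-1}\sum_ir_i$ and $s=N^{-1}\sum_\mu h_\mu r'_\mu$.

Put $w_0=z+\delta-s$ and $w=(1+\delta)w_0$. The first inequality gives $w_0>\alpha$ and $\bar r\ge1/w_0$. The second then gives
$$0<1/r'_\mu\le(1+\delta)(1-h_\mu/w).$$
So $w>b_N$ and $w/(w-h_\mu)\le(1+\delta)r'_\mu$. Therefore
$$\Lambda_N\le\Phi_N(w)\le(1+\delta)(w_0+s)=(1+\delta)(z+\delta).$$

By (12), $\sqrt\ell$ is $\sqrt{h_{\max}/N}$-Lipschitz in $\Xi$, so $\mathbb E(\sqrt\ell-\sqrt z)^2=O(1/N)$. The two bounds now give $z=\Lambda_N+O(\eta)$. In particular $z$ is bounded, so $\mathbb E|\ell-z|=O(N^{-1/2})$. This proves Proposition 2. ∎

## Appendix D: Convergence of the Mean in the Critical Window

We have $\mathbb P(x\le t)\ge c_1t^a$ on $[0,h_{\max}]$, so $\mathbb P(X_N>t)\le e^{-c_2t^a}$ and $X_N$ is bounded in $L^2$. By (5) and uniform integrability, it remains to show that $\|\Lambda_N-\lambda_+\|_{L^2}=O(\varepsilon)$, for $\alpha=0$ and for $\alpha=\alpha_{\rm BBP}+\varepsilon y$.

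Put $w_1=h_{\max}+\varepsilon$. The quantity $1-\Phi_N'(w_1)$ is an average of $n$ i.i.d. variables in $[0,C\varepsilon^{-2}]$. Each has mean at most $1-\kappa$, and hence variance at most $C\varepsilon^{-2}$. Bernstein's inequality gives
$$\mathbb P(\Phi_N'(w_1)<0)\le e^{-c_3N\varepsilon^2}=o(\varepsilon^2).$$
Since $\Lambda_N$ is bounded, this event can be ignored. Outside it, convexity gives $\inf_{w>w_1}\Phi_N(w)=\Phi_N(w_1)$. By (6) and $|\Phi(w_1)-\lambda_+|\le\varepsilon$,
$$|\Lambda_N-\lambda_+|\le|b_N-h_{\max}|+|\Phi_N(w_1)-\Phi(w_1)|+2\varepsilon.$$
The middle term is $O(N^{-1/2})$ in $L^2$, by (4) and $\mathbb Ex^{-2}<\infty$.

For the first term, let $\hat\alpha$ solve $b_N(\hat\alpha)=h_{\max}$. Since $b_N$ is nondecreasing and 1-Lipschitz,
$$-\varepsilon X_N\le b_N(\alpha)-h_{\max}\le\varepsilon|y|+|\hat\alpha-\alpha_{\rm BBP}|.$$
For the Wishart ensemble, $\hat\alpha=\alpha_{\rm BBP}$. For the deformed GOE, (1) gives $1/\hat\alpha=\sum_iv_i^2/x_i$. Both this sum and $I$ are at least $1/h_{\max}$, so
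$$|\hat\alpha-\alpha_{\rm BBP}|\le h_{\max}^2\Big|\sum_i\frac{v_i^2}{x_i}-I\Big|.$$
By (4), this is $O(N^{-1/2})$ in $L^2$, which completes the proof of Theorem 4. ∎
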